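# Width-One Fourier Residual Networks with Large Frequencies Achieve Super-Exponential Accuracy for Piecewise-Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis, Motamed and Runborg approximate the sign function by a Fourier residual network of width one and depth $L$ with $L^1$ error $O(2^{-L})$. We lower this error to $O(\exp(-2^{c\sqrt L}))$ in the same architecture, with amplitudes at most one and no overshoot. The same rate holds in $L^2$ for piecewise-analytic functions with analytic interfaces in any fixed dimension. For piecewise-$C^m$ functions with regular $C^m$ interfaces the rate is $2^{-cmL}$. The amplitudes stay bounded and the frequencies do not depend on the target, but the frequencies grow rapidly with $L$ and the parameters require very high precision. We also prove that a width-one network converges to the sign function at most exponentially if its amplitudes and frequencies are bounded, or, for arbitrary parameters, if the input enters only through the first layer.

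## 1 Introduction

A network of sines that approximates a discontinuous function has two tasks: to locate the jump, and to fit the smooth pieces. Davis, Motamed and Runborg [1] assign the first to depth and the second to width. They approximate the sign function with $L^1$ error at most $4\cdot2^{-L}$ by a fixed-point iteration of width one. For a piecewise-$C^m$ function with one jump they obtain $L^2$ error $O(2^{-L/2}+W^{-m+1/2})$ from $L+W+O(m)$ neurons, with bounded amplitudes and frequencies independent of the target. We ask how far these rates can be improved under the same two requirements.

We call convergence *super-exponential* if the error is $O(q^{-L})$ for every $q>1$. The rate obtained here, $\exp(-2^{c\sqrt L})$, is eventually below $\exp(-L^p)$ for every $p$. It means that accuracy $\varepsilon$ costs $O((\log\log\varepsilon^{-1})^2)$ neurons.

In classical approximation, such speed at a jump comes from division. Compositions of $O(\log\log\varepsilon^{-1})$ rational Zolotarev functions resolve a jump to accuracy $\varepsilon$, a fact used for rational networks in [3]. Doubly exponential convergence to $x^2$, with a fixed activation and fixed parameters, was recently obtained in [4].

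In neural network approximation, sines give fast rates when a second activation discretizes the input. With ReLU, the error on Hölder classes is root-exponential in the number of weights in [5] and exponential in depth in [6]. With arcsine, a fixed architecture is universal [7]. Yarotsky [8] points to approximately piecewise-constant maps as the ingredient that sines alone seem to lack. A Fourier residual network has only the sine, which does not saturate, and it passes just one number from each layer to the next.

We show that such a network can nevertheless discretize its input very cheaply. Theorem 1 gives the rate $\exp(-2^{c\sqrt L})$ for the sign function. Theorem 2 extends it, in $L^2$, to piecewise-analytic functions, and gives an exponential rate for piecewise-$C^m$ functions. It allows several jumps with frequencies independent of their positions, and curved interfaces in several variables. Both extensions are proposed in [1]. Our networks use large frequencies and read the input repeatedly. Theorem 3 shows that, at width one with bounded amplitudes, both features are necessary to beat an exponential rate for the sign function.

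These are expressivity results in exact arithmetic. In [1], a trained network converges super-exponentially on a finite test set, and the authors suggest that better frequencies are responsible. We prove that much better frequencies exist, but make no claim that training finds them.

Several tools are borrowed. We round with the iteration of [1], and obtain products by the usual Taylor expansion, as in [7]. Reducing a comparison to equality tests by binary search is familiar from communication complexity [9]. Discretizing the input and then decoding with a periodic function follows [5, 7]. Lemma 4 is a variant of fast polynomial evaluation with large constants, due to Mansour, Schieber and Tiwari and to Bshouty; see [10]. The main new steps are a zero test of depth $O(\log\log\varepsilon^{-1})$ and a way to carry out the binary search within one continuous scalar state.

Section 2 fixes the architecture. Section 3 treats the sign function, Section 4 treats general targets, and Section 5 proves the lower bounds.

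## 2 Fourier Residual Networks

A Fourier residual network [1, 2] of width one and depth $L$, with input $x\in\mathbb R^d$, is the function $f_L$ given by
$$
\begin{aligned}
f_1(x)&=b_1\sin(\nu_1\cdot x+\chi_1),\\
f_\ell(x)&=f_{\ell-1}(x)+b_\ell\sin(\nu_\ell\cdot x+\chi_\ell)+a_\ell\sin(\omega_\ell f_{\ell-1}(x)+\varphi_\ell).
\end{aligned}\tag{1}
$$
All networks below have this form. The *amplitudes* $|a_\ell|,|b_\ell|$ are the moduli of the complex coefficients in [1]. The *frequencies* are $\nu_\ell,\omega_\ell$, and $f_\ell(x)$ is the *state*. A layer with $\nu_\ell=0$ can add a constant, and layers with zero amplitudes pad the depth. Our constructions start from $f_1=0$.

Amplitudes can be normalized at the end. Given a network $Y$ and $\eta>0$, multiplying all amplitudes by $\eta$ and dividing all $\omega_\ell$ by $\eta$ produces $\eta Y$. For any $A$ and $\theta$, one more layer gives
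$$
F=\eta Y+A\sin(\theta Y).\tag{2}
$$
For small $\eta$, all amplitudes except the last are at most one, and $\eta Y$ is uniformly small.

Logarithms are to base two.

## 3 A Model Problem: Approximating the Sign Function

**Theorem 1.** *There is an absolute constant $C$ such that, for every $0<\varepsilon\le1/16$, some network $F$ of width one and depth at most $C(\log\log\varepsilon^{-1})^2$ satisfies*
$$
|F(x)|\le1\quad(|x|\le1),\qquad |F(x)-\operatorname{sgn}x|\le\varepsilon\quad(\varepsilon\le|x|\le1).
$$
*Its amplitudes are at most $1$, and its frequencies have modulus at most $\exp((\log\varepsilon^{-1})^C)$.*

The $L^1(-1,1)$ error is at most $6\varepsilon$. In terms of the depth $L$, it is $O(\exp(-2^{c\sqrt L}))$ for an absolute $c>0$.

The proof is a binary search for the order of magnitude of $|x|$. We describe it using sequences of steps that act on a state $y$ and may consult a *signal* $s\in[-1,1]$. All implied constants in this section are absolute.

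**Definition 1.** A *state step* is a map $y\mapsto y+c+a\sin(\omega y+\varphi)$, and has weight $1+|a|+|c|+|\omega|$. A *read* is a map $y\mapsto y+\lambda s^h$ with $h\in\{1,2\}$, and has weight $1+|\lambda|$. For a power of two $T$, a *$T$-chain* is a sequence of such steps with total weight at most $T$ and every $\omega$ in $(2\pi/T)\mathbb Z$. A *run* of the $T$-chain applies the steps in order, with an arbitrary error of modulus at most $1/T$ added at each read.

A $T$-chain commutes with translation by multiples of $T$, and a run never moves the state by more than $T$. A $T$-chain is also a $T'$-chain, with fewer runs, for every power of two $T'\ge T$. Hence a bounded number of $T^{O(1)}$-chains concatenate to a $T^{O(1)}$-chain.

Two state steps recur. The first is an approximate scaling:
$$
E_{\kappa,P}(y)=y+\frac{\kappa P}{2\pi}\sin\frac{2\pi y}{P},\qquad
|E_{\kappa,P}(y)-(1+\kappa)y|\le\frac{7|\kappa||y|^3}{P^2}.\tag{3}
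$$
The second is $\rho=E_{-1,1}$, which is the iteration of [1] after an affine change of variable. It is increasing, fixes $\frac12\mathbb Z$, and commutes with integer translations. By (3), $3|\rho(v)|\le(3|v|)^3$, so its iterates satisfy
$$
|\rho^n(k+v)-k|\le0.9^{3^n}\qquad(k\in\mathbb Z,\ |v|\le0.3).\tag{4}
$$
We call this *rounding*. Accuracy $1/R$ takes $O(\log\log R)$ steps.

We first record that arithmetic costs a bounded number of steps at any accuracy.

**Lemma 1.** *Let $R\ge4$ be a power of two and $|\alpha|,|c|,|a|,|\omega|\le R$. For each of the maps*
$$
y\mapsto\alpha y+c+a\sin(\omega y+\varphi),\qquad y\mapsto y^2,\qquad y\mapsto y(s+c),
$$
*there is an $R^{O(1)}$-chain with $O(1)$ steps whose runs compute it within $1/R$ for $|y|\le R$. The same holds for compositions of a bounded number of these maps. Only the third map needs reads. The map $y\mapsto\alpha y$ needs one step, whose frequency depends only on $R$.*

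*Proof.* On a range of size $R^{O(1)}$, each map has values and Lipschitz constant of size $R^{O(1)}$. A bounded composition is therefore handled by computing each factor with a larger fixed power of $R$ in place of $R$.

For $y\mapsto\alpha y$, use $E_{\alpha-1,R^4}$. For the first map, perturb $\alpha$ and $\omega$ so that $|\alpha|\ge R^{-4}$ and $\omega\in2\pi R^{-5}\mathbb Z$. This can be done while changing the values by at most $1/(2R)$. Then apply the state step $y\mapsto y+\alpha^{-1}(c+a\sin(\omega y+\varphi))$ and scale by $\alpha$. For the other two maps, take $P$ to be a large fixed power of $R$ in
$$
|2P^2(1-\cos(y/P))-y^2|\le\frac{y^4}{12P^2},\qquad
\frac P2\Big[\Big(\frac yP+s+c\Big)^2-s^2-2cs-c^2\Big]=y(s+c)+\frac{y^2}{2P}.\qquad\square
$$

The next lemma tests whether a number is small. It is fast because it discards the sign, after which a high frequency can be used without mixing the two classes of inputs.

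**Lemma 2.** *Let $R\ge4$ be a power of two and $1/R\le t\le1$. There is an $R^{O(1)}$-chain of $O(\log\log R)$ state steps that defines a map $Z_t:[-R,R]\to[0,1]$ with*
$$
Z_t(y)\le1/R\quad(|y|\le t),\qquad Z_t(y)\ge1-1/R\quad(|y|\ge3t/2).
$$

*Proof.* Call these two classes of inputs small and large. Put $2^n=R^{16}$ and use Lemma 1 to compute $2^{-n}(y/t)^8/12$ within $2^{-n}/24$. The result $v$ lies in $[-1/64,1]$, and
$$
|v|\le2^{-n}/8\ \text{ for small inputs},\qquad v\ge2^{-n}\ \text{ for large inputs}.\tag{5}
$$

While $n\ge4$, put $n'=\lceil3n/4\rceil\le n-1$ and apply the state step
$$
v\mapsto v+2^{2n-3n'}\sin^2(\pi2^{n'-1}v).
$$
We check that (5) then holds with $n'$ in place of $n$. The step never decreases $v$. If $2^{-n}\le v\le2^{-n'}$, the sine is at least $2^{n'-n}$, so the increment is at least $2^{-n'}$. For a small input, $|v|\le2^{-n'}/16$, and the increment is at most $2^{-n'}\pi^2/256\le2^{-n'}/16$.

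Since $0\le n'-3\le\frac34(n-3)$, we reach $n=3$ in $O(\log\log R)$ steps. The increments total at most $\sum_{n\ge4}2^{-n/4}<4$, so $v\in[-1/64,5]$ for every input.

Now compute $\frac12+(v-\frac1{16})/12$ within $1/512$. The result lies in $[0,1]$. It is at most $\frac12-\frac1{512}$ for small inputs and at least $\frac12+\frac1{512}$ for large ones. The $\rho$-iterates of these two numbers tend to $0$ and $1$. By monotonicity, $O(1)$ applications of $\rho$ bring the two classes within $0.3$ of $0$ and $1$. Rounding finishes the construction, and $\rho$ preserves $[0,1]$. $\square$

Say that a $T$-chain *resolves* $r$ if, whenever $r\le|s|\le1$, every run starting from $|y|\le1/T$ ends within $1/4$ of $\mathbf 1_{s>0}$. We now square the resolution while using the given chain only once.

**Lemma 3.** *Let $T\ge32$ and $1/T\le r\le1/2$. Suppose that a $T$-chain $S$ with $N$ steps, $n$ of them reads, resolves $r$. Then some $T^{O(1)}$-chain with at most $N+4n+O(\log\log T)$ steps and $n+O(1)$ reads resolves $r^2$.*

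*Proof.* The new chain has four parts. We regard it as a $T'$-chain, where $T'\ge T^4$ is a sufficiently large fixed power of $T$. Put $B=T^{10}$ and assume $r^2\le|s|\le1$. Call $s$ *exceptional* if $r<|s|<2r$. Otherwise put $j=0$ if $|s|\le r$ and $j=1$ if $|s|\ge2r$.

*Part 1: store $j$.* Read $s$, so that the state is within $2/T'\le r/8$ of $s$. Apply $Z_{5r/4}$ with $R=4BT$, and multiply by $B$ with error at most $1/(4T)$. For nonexceptional $s$, the state is now $jB+w$ with $|w|\le1/T$.

*Part 2: run $S$ on both branches.* For $T^{-2}\le\mu\le T^2$, define
$$
V_\mu=E_{(\mu-1)/2,\,B}\circ E_{(\mu-1)/(\mu+1),\,2B}.
$$
Both factors fix $0$ and $B$. The inner factor has slopes $2\mu/(\mu+1)$ and $2/(\mu+1)$ at these points, and the outer one has slope $(\mu+1)/2$ at both. Applying (3) at $0$ and at $B$ gives
$$
|V_\mu(jB+w)-jB-\mu^{1-j}w|\le T^{-10}\qquad(|w|\le3T).
$$

Keep the state steps of $S$, which commute with translation by $B$. Precede each read $y\mapsto y+\lambda s^h$ by $V_{r^h}$ and follow it by $V_{r^{-h}}$. If $|w|\le T+1$, the combined effect is to add $\lambda(s/r^{1-j})^h$ to $w$, with error at most
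$$
T^2(T^{-10}+1/T')+T^{-10}\le1/T.
$$
By induction over the steps, $w$ performs a run of $S$ with signal $s/r^{1-j}$, and so remains bounded by $T+1$. This signal has modulus in $[r,1]$. For nonexceptional $s$, the state therefore ends within $1/4$ of $jB+\mathbf 1_{s>0}$.

*Part 3: erase $j$.* From now on, apply Lemmas 1 and 2 with a fixed power $R\ge16/r$ of $T$ that exceeds one plus the weight of Parts 1 and 2. The state then lies in $[-R,R]$ even for exceptional $s$. Compute
$$
\sigma_0=Z_{1/2}(\sin(\pi y/2)).
$$
Here $|\sin(\pi y/2)|<0.39$ within $1/4$ of an even integer, and $|\sin(\pi y/2)|>0.92$ within $1/4$ of an odd integer. Since $B$ is even, $|\sigma_0-\mathbf 1_{s>0}|\le1/R$ for nonexceptional $s$. In all cases $\sigma_0\in[0,1]$.

*Part 4: repair the exceptional intervals.* Compute in turn
$$
\sigma_1=Z_{3r/4}\big(\sigma_0\,(s+\tfrac32r)\big),\qquad
\sigma_2=1-Z_{3r/4}\big((1-\sigma_1)(s-\tfrac32r)\big).
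$$
Each argument is computed within $1/R\le r/16$.

If $s<0$, then either $|s+\frac32r|\le r/2$ or $\sigma_0\le1/R$. In both cases the first argument has modulus at most $3r/4$, so $\sigma_1\le1/R$. If $s>0$ is nonexceptional, the first argument exceeds $9r/8$, so $\sigma_1\ge1-1/R$.

Consequently, for every $s>0$, either $|s-\frac32r|\le r/2$ or $1-\sigma_1\le1/R$, and the second argument has modulus at most $3r/4$. For every $s<0$ its modulus exceeds $9r/8$. Including the error of the last subtraction, $|\sigma_2-\mathbf 1_{s>0}|\le2/R<1/4$.

We have added four steps per read of $S$, four zero tests, and $O(1)$ further steps and reads. Each part is a $T^{O(1)}$-chain, since $n\le T$. $\square$

**Proposition 1.** *For $0<\delta\le1/16$, some $T$-chain with $O((\log\log\delta^{-1})^2)$ steps resolves $\delta$, where $T\ge32$ and $\log T\le(\log\delta^{-1})^{O(1)}$.*

*Proof.* Adding $2s/3$ and then $1/2$ is a $32$-chain. It resolves $1/2$, because $\frac16+\frac2{32}<\frac14$. Applying Lemma 3 repeatedly gives $T_i$-chains that resolve $2^{-2^i}$, where $T_i=32^{K^i}$ for an absolute integer $K\ge2$. The $i$th chain has $O(i+1)$ reads, and $\log\log T_i=O(i+1)$. Its length thus satisfies $N_{i+1}\le N_i+O(i+1)$. Take $i=\lceil\log\log\delta^{-1}\rceil$. $\square$

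**Proof of Theorem 1.** Use Proposition 1 with $\delta=\varepsilon/2$ and $s=\sin x$, noting that $|\sin x|\ge|x|/2$ on $[-1,1]$. Each state step is one layer of (1). Each read takes at most two layers, since $s^2=(1-\cos2x)/2$.

Follow the chain by $Y=Z_{1/2}(\sin(\pi y/2))-\frac12$, where $R$ is the least power of two with $R\ge\max(T,4/\varepsilon)$. Then $|Y|\le\frac12$ everywhere, and $|Y-\frac12\operatorname{sgn}x|\le\varepsilon/4$ for $\varepsilon\le|x|\le1$. The whole computation is a $T'$-chain with $\log T'\le(\log\varepsilon^{-1})^{O(1)}$.

Apply (2) with $\eta=1/T'$, $A=1-\eta/2$ and $\theta=\pi$. The resulting function of $Y$ maps $[-\frac12,\frac12]$ increasingly onto $[-1,1]$, with Lipschitz constant below $4$. This proves both estimates. All amplitudes are at most $1$, and all frequencies have modulus at most $(T')^2$. $\square$

## 4 Generalization: Piecewise-Smooth Functions in Any Dimension

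Let $\mathcal Q=[-1,1]^d$. Interface functions $g_1,\dots,g_J$ determine the cells
$$
U_\beta=\{x\in(-1,1)^d:(2\beta_i-1)g_i(x)>0\text{ for all }i\},\qquad\beta\in\{0,1\}^J.
$$

**Definition 2.** For an integer $m\ge1$, a function $f$ is *piecewise $C^m$* with $J$ interfaces if each $g_i\in C^m(\mathbb R^d)$ has nonzero gradient on its zero set, and $f$ agrees on each cell with a function in $C^m(\mathbb R^d)$. It is *piecewise analytic* if each $g_i$ is real analytic near $\mathcal Q$ and not identically zero on $\mathcal Q$, and $f$ agrees on each cell with a function that is real analytic near the closure of that cell.

The class studied in [1, Theorem 3] is the piecewise-$C^m$ case with $d=J=1$ and $g_1(x)=x$.

**Theorem 2.** *For $d,J\ge1$ there is $c=c(d,J)>0$ with the following property. For every $f$ as in Definition 2 and every $L$, some network $F_L$ of width one and depth $L$ satisfies*
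$$
\|f-F_L\|_{L^2(\mathcal Q)}\le
\begin{cases}
C_f\exp(-2^{c\sqrt L}),&f\text{ piecewise analytic},\\
C_{f,m}\,2^{-cmL},&f\text{ piecewise }C^m.
\end{cases}
$$
*Its amplitudes are at most $2\|f\|_\infty+1$, and its frequencies depend only on $d$, $J$ and $L$.*

For the class of [1], accuracy $\varepsilon$ therefore needs $O(\log\varepsilon^{-1})$ neurons, in place of $O(\varepsilon^{-1/(m-1/2)})$.

**Remark 1.** The estimate is in $L^2$ only, since the construction gives up thin neighborhoods of a fine grid. The target is encoded in $J+1$ real numbers of very high precision. The amplitude bound, which comes from (2), does not imply numerical stability.

The proof uses Proposition 1 to discretize $x$. On integers, a single high power can then imitate every polynomial modulo one. Write $u\equiv_\varepsilon v$ if $\operatorname{dist}(u-v,\mathbb Z)\le\varepsilon$.

**Lemma 4.** *Let $n,D,K,Q$ be positive integers and $0<\varepsilon<1$, with $Q\ge2(n+1)^{2D}K^D/\varepsilon$. Put*
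$$
w_i=Q^{(D+1)^{i-1}},\qquad G(z)=\Big(1+\sum_{i=1}^nw_iz_i\Big)^D.
$$
*For every real polynomial $p$ in $n$ variables of total degree at most $D$, there is $\alpha\in[1,3]$ such that $\alpha G(z)\equiv_\varepsilon p(z)$ for all $z\in\mathbb Z^n\cap[-K,K]^n$.*

*Proof.* For $|\mu|\le D$, the coefficient of $z^\mu$ in $G$ is $Q^{\sum_i\mu_i(D+1)^{i-1}}$ times a multinomial coefficient in $[1,(n+1)^D]$. These exponents of $Q$ are distinct. In increasing order, the coefficients therefore satisfy $\gamma_0=1$ and $\gamma_{j+1}\ge\Lambda\gamma_j$, where $\Lambda=Q(n+1)^{-D}\ge2$.

Let $c_j$ be the corresponding coefficients of $p$. Choose $\theta_0,\theta_1,\ldots\in[0,1)$ successively so that
$$
\gamma_j\Big(1+\sum_{l\le j}\theta_l/\gamma_l\Big)-c_j\in\mathbb Z.
$$
Then $\alpha=1+\sum_l\theta_l/\gamma_l$ lies in $[1,3]$, and $\alpha\gamma_j\equiv_{2/\Lambda}c_j$ for all $j$. There are at most $(n+1)^D$ monomials, and each takes an integer value of modulus at most $K^D$. The total error is at most $2(n+1)^DK^D/\Lambda\le\varepsilon$. $\square$

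**Proof of Theorem 2.** Let $D$ be a large power of two and $0<\varepsilon\le1/16$. Implied constants may depend on $d$ and $J$, and constants $C_f$ also on $f$ and $m$. We proceed in six steps.

**Step 1.** *Polynomial approximation.* Put $A=2\|f\|_\infty+1$ and $u=(2\pi)^{-1}\arcsin(f/A)$. Then $u$ has the same piecewise regularity as $f$. Scale the interfaces so that $|g_i|\le1/16$ on $\mathcal Q$.

We use two classical facts about uniform approximation by polynomials of degree $D$. A function in $C^m(\mathbb R^d)$ is approximated on $\mathcal Q$ within a constant times $D^{-m}$ (Jackson; see [11]). A function analytic near a compact subset of $\mathbb R^d$ is approximated there within a constant times $\vartheta^D$, for some $\vartheta<1$ (Bernstein–Walsh–Siciak [12]). Hence there are polynomials $p_\beta,q_i$ of degree at most $D$ with
$$
|p_\beta-u|\le\delta_D\ \text{ on }U_\beta,\qquad|q_i-g_i|\le\delta_D\ \text{ on }\mathcal Q,
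$$
where $\delta_D=C_fD^{-m}$ or $\delta_D=C_f\vartheta^D$. For empty cells take $p_\beta=0$.

Each of these polynomials is bounded independently of $D$ on a fixed ball, so its gradient on $\mathcal Q$ is at most $C_f^D$. For large $D$, they are all $2^{D^2}$-Lipschitz on $\mathcal Q$ in the maximum norm, and $\delta_D\le1/16$. Put
$$
M=\lceil2^{D^2}/\varepsilon\rceil,\qquad k=(\lfloor Mx_1\rfloor,\dots,\lfloor Mx_d\rfloor).
$$
Replacing $x$ by $k/M$ changes each polynomial by at most $\varepsilon$.

**Step 2.** *Encoding.* Let $S$ be a $T$-chain from Proposition 1 that resolves $\varepsilon$. Define $G$ and $w_i$ by Lemma 4 with $n=d$ and $K=M$, taking for $Q$ the least admissible multiple of $T$. We obtain $\alpha_i,\alpha_\beta\in[1,3]$ with
$$
\alpha_iG(k)\equiv_{2\varepsilon}q_i(x),\qquad\alpha_\beta G(k)\equiv_{2\varepsilon}p_\beta(x).\tag{6}
$$

Define $G'$ and $w_i'$ by a second use of Lemma 4, with $n=J+1$ and $K=\max_k|G(k)|$. Its degree $D'$ is the least power of two with $D'\ge J+1$. Its base $Q'$ is the least admissible multiple of $T$ with $Q'\ge200JT^3$. Apply the lemma to
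$$
z_{J+1}\sum_\beta\alpha_\beta\prod_{i=1}^Jz_i^{\beta_i}(1-z_i)^{1-\beta_i}.
$$
This gives $\alpha_*\in[1,3]$ such that, for every $\beta$,
$$
\alpha_*G'(\beta,G(k))\equiv_{3\varepsilon}p_\beta(x).\tag{7}
$$

Below, rounded states are multiplied by $w_{i+1}/w_i$ or $w'_{i+1}/w'_i$, or passed through $y\mapsto(1+Qy)^D$ or $y\mapsto(1+Q'y)^{D'}$. Let $H$ bound the Lipschitz constants of these maps within distance one of the integers to which they are applied. The logarithms of $M,T,w_i,w_i'$ and $\max|G(k)|$ are polynomially bounded in $D$ and $\log\varepsilon^{-1}$. So we may choose $H$, independently of $f$, with
$$
\log\log H=O(\log D+\log\log\varepsilon^{-1}).
$$
We always round to accuracy $\varepsilon/(2HT)$, which takes $O(\log D+\log\log\varepsilon^{-1})$ layers. By Lemma 1 and repeated squaring, each of the maps above can be computed to any accuracy in $O(\log D)$ layers. We may thus assume that its output is within $\varepsilon/T$ of the intended integer.

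**Step 3.** *Discretization of the input.* Assume that
$$
|\sin(2\pi Mx_i)|\ge\varepsilon\qquad(1\le i\le d).\tag{8}
$$
Suppose the state is within $1/T$ of some $X\in T\mathbb Z$. Run $S$ with signal $\sin(2\pi Mx_i)$ and round. By translation invariance this gives $X+b$, where $b=1$ if the fractional part of $Mx_i$ is below $1/2$, and $b=0$ otherwise.

Apply $y\mapsto y-\frac12\sin^2(\pi y/2)-\frac34$. Then add $Mx_i$ within $1/100$, using one input neuron of small frequency. Since $|Mx_i+\frac b2-\frac34-k_i|\le\frac14$, the state is within $0.3$ of $X+k_i$. Round again.

Do this for $i=d,\dots,1$, starting with $X=0$. After each $i>1$, multiply by $w_i/w_{i-1}$, which is a multiple of $T$. The result is $\sum_iw_ik_i/Q$. Apply $y\mapsto(1+Qy)^D$ and round to obtain $G(k)$.

**Step 4.** *Identification of the cell.* Assume also that $x\in U_\beta$ and
$$
|g_i(x)|\ge\delta_D+3\varepsilon\qquad(1\le i\le J).\tag{9}
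$$
By (6), $\alpha_iG(k)$ is congruent modulo one to a number with the sign of $g_i(x)$ and modulus in $[\varepsilon,1/4]$. Hence $s_i=\sin(2\pi\alpha_iG(k))$ satisfies $|s_i|\ge\varepsilon$ and $\mathbf 1_{s_i>0}=\beta_i$.

Put $z=(\beta,G(k))$. For $i=J,\dots,1$, multiply the state by $w'_{i+1}/w'_i$. Inductively, it is then within $1/T$ of
$$
X=\sum_{l>i}(w_l'/w_i')z_l\in T\mathbb Z.
$$
Running $S$ with signal $s_i$ and rounding gives $X+\beta_i$.

The reads of $s_i$ are taken from the state itself. With $N=w'_{J+1}/w'_i$ and $|y-X|\le2T$, we have $|y/N-G(k)|\le(J+2T)/Q'$. Therefore
$$
y\mapsto y+\lambda\sin^h(2\pi\alpha_iy/N)\tag{10}
$$
differs from the read $y\mapsto y+\lambda s_i^h$ by at most $6\pi T(J+2T)/Q'\le1/(2T)$.

To keep $\alpha_i$ out of the frequencies, we compute (10) in three steps: scale by $\alpha_i$, apply $y\mapsto y+\alpha_i\lambda\sin^h(2\pi y/N)$, and scale by $1/\alpha_i$. By Lemma 1, the additional error can be made at most $1/(2T)$, uniformly for $\alpha_i\in[1,3]$. By induction over the steps, this is a run of $S$, and $|y-X|\le2T$ throughout. After $i=1$ the state is $\sum_lw_l'z_l/Q'$.

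**Step 5.** *The output.* Compute $Y=\alpha_*(1+Q'y)^{D'}$. Under (8) and (9), the result is within $\varepsilon$ of $\alpha_*G'(z)$, so (7) gives $Y\equiv_{\delta_D+4\varepsilon}u(x)$.

The target enters this network only through $\alpha_1,\dots,\alpha_J,\alpha_*\in[1,3]$, and these occur only in amplitudes. We can therefore choose $\eta$, independently of $f$, so that the amplitudes of $\eta Y$ sum to at most $\varepsilon$. By (2),
$$
F=\eta Y+A\sin(2\pi Y)
$$
is a network with amplitudes at most $A$ and frequencies independent of $f$. It satisfies $|F|\le A+1$ everywhere, and $|F-f|\le C_f(\delta_D+\varepsilon)$ under (8) and (9). We used $d+J$ copies of $S$, and $O(1)$ roundings and maps from Step 2. The depth is therefore
$$
O\big(\log D+(\log\log\varepsilon^{-1})^2\big).\tag{11}
$$

**Step 6.** *The error bound.* Condition (8) fails on a set of measure $O(\varepsilon)$. Moreover, $|\{x\in\mathcal Q:|g_i(x)|\le t\}|\le C_ft^\tau$ for some $\tau\in(0,1]$. In the $C^m$ case we may take $\tau=1$, by the implicit function theorem. In the analytic case the bound follows from Weierstrass preparation and compactness. Hence
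$$
\|f-F\|_{L^2(\mathcal Q)}\le C_f(\delta_D+\varepsilon)^{\tau/2}.
$$

Take $D=2^{\lfloor c_0L\rfloor}$ and $\varepsilon=\exp(-2^{c_0\sqrt L})$, with $c_0=c_0(d,J)$ so small that (11) is at most $L$ for large $L$. In the $C^m$ case, $\varepsilon\le D^{-m}$ for large $L$, and the error is at most $C_f2^{-c_0mL/2}$. In the analytic case, $\delta_D\le\varepsilon$ and $\varepsilon^{\tau/2}\le\exp(-2^{c_0\sqrt L/2})$ for large $L$. Both estimates follow with $c=c_0/2$. For the finitely many remaining $L$, set all amplitudes to zero and enlarge the constant. $\square$

## 5 Lower Bounds

The sign network of [1] has bounded amplitudes and frequencies, and it uses $x$ only in its first layer. Either restriction forces an exponential rate.

**Theorem 3.** *Let $F$ be a network of width one and depth $L$, with $d=1$.*

*(i) If $b_\ell=0$ or $\nu_\ell=0$ for every $\ell\ge2$, then $\|F-\operatorname{sgn}\|_{L^1(-1,1)}\ge c^L$ for an absolute $c>0$. No bound on the parameters is assumed.*

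*(ii) If all amplitudes are at most $A$ and all frequencies have modulus at most $\Omega$, then $\|F-\operatorname{sgn}\|_{L^1(-1,1)}\ge(1+A\Omega)^{-L}$.*

By (i), the rate in [1, Theorem 1] is optimal, up to the base, among all width-one iterations, even with different parameters in each layer. By (ii), any network with the depth, amplitudes and accuracy of Theorem 1 has $\log\Omega\ge(\log\varepsilon^{-1})^{1-o(1)}$. Thus $\log\log\Omega$ has the smallest possible order in Theorem 1.

Part (i) cannot rely on derivative bounds. We instead follow an isoperimetric inequality through the layers. Let $\mathsf u_I$ be the uniform probability measure on a bounded interval $I$, and consider maps
$$
\psi(y)=\alpha y+c+a\sin(\omega y+\varphi).\tag{12}
$$

**Lemma 5.** *There are absolute constants $c_1,C_1>0$ such that, for every nonconstant map (12) and every bounded interval $I$, some bounded interval $K$ satisfies*
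$$
c_1\mathsf u_K(E)\le\mathsf u_I(\psi^{-1}E)\le C_1\mathsf u_K(E)+\tfrac18\qquad\text{for all Borel sets }E.
$$

*Proof.* The affine case is immediate. Otherwise, a change of variable gives $\omega=1$ and $\varphi=0$. Write $\mu(E)=\mathsf u_I(\psi^{-1}E)$.

Suppose first that $|I|\le48\pi$. Then $\psi$ has at most $51$ strictly monotone pieces on $I$. Put $K=\psi(I)$ and $M=\sup_I|\psi'|$. Nazarov's inequality [13] states that a linear combination $p$ of $n$ exponentials $e^{i\lambda y}$ with real $\lambda$ satisfies
$$
\sup_I|p|\le(C|I|/|E|)^{n-1}\sup_E|p|
$$
for $E\subset I$ of positive measure, with $C$ absolute. Apply it to $\psi'=\alpha+a\cos y$. For an absolute $t>0$, the set $I'=\{y\in I:|\psi'(y)|\ge tM\}$ has measure at least $\frac{23}{24}|I|$. In particular, $tM|I|/102\le|K|\le M|I|$.

The density of $\mu$ at $z$ is $|I|^{-1}\sum_{y\in I,\,\psi(y)=z}|\psi'(y)|^{-1}$. It is at least $1/(M|I|)$ on $K$, and the points of $I'$ contribute at most $51/(tM|I|)$ to it. Hence, with absolute constants,
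$$
c_2\mathsf u_K(E)\le\mu(E)\le C_2\mathsf u_K(E)+\tfrac1{24}.\tag{13}
$$

A longer interval consists of $N\ge24$ full periods and a remainder of relative measure at most $1/24$. The images of the periods are $K_0+j\Delta$ for $0\le j<N$, where $\Delta=2\pi\alpha$ and $k=|K_0|\ge|\Delta|$. Let $\bar{\mathsf u}$ be the average of their uniform measures. By (13),
$$
\tfrac12c_2\bar{\mathsf u}(E)\le\mu(E)\le C_2\bar{\mathsf u}(E)+\tfrac1{12}.
$$
If $\Delta=0$, take $K=K_0$. Otherwise, reflect and translate so that $\Delta>0$ and $K_0=[0,k]$. The images cover $[0,\Lambda]$, where $\Lambda=k+(N-1)\Delta$. The density of $\bar{\mathsf u}$ there is $n(z)/(Nk)$, where $n(z)\ge1$ counts the integers in
$$
[0,N-1]\cap[(z-k)/\Delta,\ z/\Delta].
$$
Since $n(z)\le\min(N,2k/\Delta)$, this density is at most $3/\Lambda$.

Let $0<\theta\le1/4$ and $K=[\theta\Lambda,(1-\theta)\Lambda]$. For $z\in K$, the displayed interval has length
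$$
\min\{N-1,\ k/\Delta,\ z/\Delta,\ (\Lambda-z)/\Delta\}\ge\theta(N-1)k/\Lambda.
$$
As $n(z)\ge1$, the count $n(z)$ is at least half this length. So the density on $K$ is at least $\theta/(4\Lambda)$. The mass of $\bar{\mathsf u}$ outside $K$ is at most $6\theta$. Fixing $\theta$ with $6C_2\theta\le1/24$ proves the lemma. $\square$

Call disjoint Borel sets $P,N\subset\mathbb R$ *$\kappa$-separated* if every bounded interval $I$ satisfies
$$
|I\setminus(P\cup N)|\ge\kappa\min(|P\cap I|,|N\cap I|).
$$

**Lemma 6.** *There is an absolute $c_3\in(0,1)$ such that, if $P,N$ are $\kappa$-separated with $0<\kappa\le1$, their preimages $P',N'$ under any map (12) are $c_3\kappa$-separated.*

*Proof.* For a constant map, one preimage is empty. Otherwise, let $G'$ be the complement of $P'\cup N'$. Suppose that $P'$ and $N'$ both have relative measure at least $1/4$ in some interval. By Lemma 5, $P$ and $N$ both have relative measure at least $1/(8C_1)$ in the corresponding interval $K$. Separation and Lemma 5 then show that $G'$ has relative measure at least $c_1\kappa/(8C_1)$ in the original interval.

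Now fix $I$ and assume $|P'\cap I|\le|N'\cap I|$. Select the maximal dyadic subintervals of $I$ in which $P'$ has relative measure at least $1/4$. They are disjoint and cover almost all of $P'\cap I$. In each of them, $P'$ has relative measure at most $1/2$. This follows from maximality, or from our assumption if the selected interval is $I$ itself.

In each selected interval, therefore, either $N'$ or $G'$ has relative measure at least $1/4$. In both cases $G'$ has relative measure at least $c_3\kappa$, where $c_3=\min\{1/4,c_1/(8C_1)\}$. Summing over the selected intervals gives the claim. $\square$

**Proof of Theorem 3.** (i) The sets $P=[\frac12,\frac32]$ and $N=-P$ are $1$-separated, since an interval meeting both contains $(-\frac12,\frac12)$. The network is a composition of $L$ maps (12). By Lemma 6, $F^{-1}P$ and $F^{-1}N$ are $c_3^L$-separated.

Let $\delta$ be the $L^1$ error. The subset of $[-1,1]$ where $|F-\operatorname{sgn}|>1/2$ has measure at most $2\delta$. Separation on $[-1,1]$ gives $2\delta\ge c_3^L(1-2\delta)$. Hence $\delta\ge c_3^L/4\ge(c_3/4)^L$.

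(ii) By (1), the Lipschitz constants satisfy $1+\operatorname{Lip}f_\ell\le(1+A\Omega)(1+\operatorname{Lip}f_{\ell-1})$. So $\operatorname{Lip}F\le\Lambda:=(1+A\Omega)^L$, and
$$
\|F-\operatorname{sgn}\|_{L^1}\ge\int_0^{1/\Lambda}\big(2-F(x)+F(-x)\big)\,dx\ge\int_0^{1/\Lambda}(2-2\Lambda x)\,dx=\frac1\Lambda.\qquad\square
$$

## 6 Conclusions

At width one, exponential convergence at a jump is the limit of pure composition. With large frequencies and repeated access to the input, the same architecture reaches $L^2$ accuracy $\varepsilon$ for piecewise-analytic functions with $O((\log\log\varepsilon^{-1})^2)$ neurons, and for piecewise-$C^m$ functions with $O(\log\varepsilon^{-1})$ neurons.

We have not proved a lower bound for networks that use both resources without restriction. In particular, we do not know whether depth $O(\log\log\varepsilon^{-1})$, the cost of a single zero test, suffices for the sign function. We also leave open the extension of Theorem 3(i) to larger widths.
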